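# Exact oracle inequalities for every smooth loss in misspecified generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle inequalities with leading constant one and optimal remainder are known for losses whose differences can be estimated without bias, such as the squared loss and the Kullback–Leibler divergence. We show that this restriction is unnecessary in regression with deterministic design and bounded parameters. For Gaussian, Poisson, Gamma or negative binomial responses, and for additive noise with any known distribution, we construct for every smooth loss an estimator that satisfies such an inequality with high probability. The loss need not be convex; the squared Hellinger distance is an example. The optimal rates of model selection, convex and linear aggregation are attained simultaneously. An exponential family has this property if and only if its support satisfies the Müntz condition. For binary responses, the smooth losses that allow leading constant one are exactly the Bregman divergences. In general, no polynomial rate is possible if the estimator is a linear aggregate, if the design is random, or if the loss has fewer than three derivatives.

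*AMS subject classifications.* Primary 62G08; secondary 62J12, 62C20.

*Keywords.* Aggregation, oracle inequalities, generalized linear models, Hellinger loss, Müntz theorem, minimax lower bounds.

## 1. Introduction

The theory of aggregation, initiated by Nemirovski (2000) and given its minimax form by Tsybakov (2003), asks how well one can compete with a class of candidates that may not contain the truth. Given a risk $R$ and a class $F$, one looks for an estimator $\hat f$ such that

$$R(\hat f)\le A\inf_{h\in F}R(h)+\varepsilon . \tag{1.1}$$

The inequality is called *exact* when $A=1$. Under misspecification the infimum stays away from zero, so only an exact inequality guarantees that the excess risk vanishes.

Rigollet (2012) proved exact inequalities for the Kullback–Leibler risk in generalized linear models with deterministic design. In his framework the exponential family is known and the systematic component is arbitrary. His estimator, now called $Q$-aggregation, was developed by Dai, Rigollet and Zhang (2012), Lecué and Rigollet (2014), Butucea et al. (2017) and Bellec (2018); see Peng (2026) for recent progress. These results concern risks whose differences $R(h)-R(h')$ have an unbiased estimator.

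For other losses, the available constants exceed one. Goldenshluger (2009) obtains the constant 3 for $L_p$ norms in Gaussian models. In density estimation under total variation, the best constant is 3 for selectors and 2 for general estimators [Devroye and Lugosi (2001), Bousquet, Kane and Moran (2019)]. For the Hellinger loss, the methods based on tests of Birgé (2006) and Baraud, Birgé and Sart (2017) apply in great generality but are not exact. In regression with exponential families, Baraud and Chen (2020) obtain $A=150$, with no boundedness assumption.

We show that, with deterministic design and bounded parameters, exact aggregation at the optimal rate is possible for **every smooth loss**. The only requirement on the family of distributions is a form of identifiability of its mixtures (Theorem 3.1). For an exponential family with support $\mathcal Y$, it amounts to

$$\sum_{y\in\mathcal Y}\frac1{1+|y|}=\infty . \tag{1.2}$$

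This condition is also necessary (Theorem 4.1). At the other extreme, binary responses allow $A=1$ only for Bregman divergences (Theorem 4.2). We know of no earlier exact inequality with optimal remainder for a loss whose differences cannot be estimated without bias.

The result does not come from an accurate estimate of the risk. Consider Poisson regression with the Hellinger loss and a dictionary of two constant functions. No linear aggregate achieves a remainder $O(n^{-\alpha})$, for any $\alpha>0$ (Theorem 4.3), whereas our estimator achieves $O(1/n)$.

The mechanism is the following. Suppose that two candidates differ by $r$ at a design point where the truth lies at distance $u$ from them. Their losses can be compared with a bias of order $\eta ru^2$, where $\eta$ is as small a constant as we like. On the other hand, one stochastic gradient step of length proportional to $r$, based on the single response at that point, gains a fixed multiple of $ru^2$. The gain pays for the bias at every design point.

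Throughout, $|\cdot|$ is the unnormalized Euclidean norm and $\mathrm{TV}$ is the total variation distance. Section 2 describes the framework and Section 3 contains the oracle inequalities. Section 4 gives the converse results and Section 5 gives examples. The main proofs are in Section 6.

## 2. Aggregation under a general loss

### 2.1. Setup and notation

Let $\Theta\subset\mathbb R^d$ be a compact convex set with nonempty interior and diameter $H$. Let $(P_\theta)_{\theta\in\Theta}$ be a known family of distributions on a space $\mathcal Y$, with expectations $E_\theta$. A function $h$ on the design points $x_1,\dots,x_n$ is identified with the vector of its values $h_i=h(x_i)$. We observe independent responses $Y_i\sim P_{f_i}$, where $f\in\Theta^n$ is unknown and arbitrary.

By an *exponential family* we mean that $d=1$ and that $P_\theta$ has density $\exp\{y\theta-b(\theta)\}$ with respect to a nondegenerate measure $\mu$ on $\mathbb R$. In that case $\mathcal Y$ is the support of $\mu$, and $\Theta$ lies in the interior of the natural parameter space. Smooth reparametrizations are allowed, so the link function need not be canonical.

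Let $U\supset\Theta$ be a bounded open convex set. A *loss* is a function $\ell:U\times U\to[0,\infty)$ with $\ell(\theta,\theta)=0$. The risk of $h\in U^n$ is

$$R(h)=\frac1n\sum_{i=1}^n\ell(f_i,h_i).$$

Estimators take values in $U^n$ and may be randomized.

### 2.2. Classes of candidates

For $B\subset\mathbb R^N$, let $w(B)=\mathbb E\sup_{h\in B}\langle Z,h\rangle$, where $Z$ is standard Gaussian. We say that $F\subset\Theta^n$ has *dimension at most* $D\ge1$ if

$$w(B)\le\sqrt D\,\operatorname{diam}(B)+D\qquad\text{for all nonempty }B\subset F. \tag{2.1}$$

This is a form of the usual fixed point condition on local Gaussian widths. A subset of a $D$-dimensional linear space has dimension at most $D$. A set of $M\ge2$ elements has dimension at most $2\log M$.

The classical aggregation problems start from a dictionary $\mathcal H=\{h^{(1)},\dots,h^{(M)}\}\subset\Theta^n$ and a set $\Lambda\subset\mathbb R^M$. They correspond to

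$$F(\Lambda)=\Big\{\sum_j\lambda_jh^{(j)}:\lambda\in\Lambda\Big\}\cap\Theta^n .$$

## 3. Main results

Let $C^2(\Theta)$ be the space of restrictions to $\Theta$ of twice continuously differentiable functions, with its usual norm. We use one condition on the family and one on the loss.

**Condition 1.** The elements of $C^2(\Theta)$ of the form $\theta\mapsto E_\theta T(Y)$, with $T$ bounded and measurable, are dense in $C^2(\Theta)$.

**Condition 2.** The gradient $g(\theta,s)=\nabla_s\ell(\theta,s)$ exists and is $K$-Lipschitz on $U\times U$. It is of class $C^2$ in a neighborhood of the diagonal, and for some $\kappa>0$,

$$|g(\theta,s)|\ge\kappa|\theta-s|,\qquad \theta,s\in U.$$

A loss that satisfies Condition 2 is called *smooth*. It need not be convex or symmetric, and it need not be related to the family $(P_\theta)$.

### 3.1. The estimator

Call a measurable map $\Psi(s,y)$ on $\Theta\times\mathcal Y$ a *regular statistic* if it is bounded, and Lipschitz in $s$ uniformly in $y$. The construction rests on two lemmas about a single observation.

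**Lemma 3.1.** *Assume Condition 1. Let $\psi$ be a scalar or vector function, continuous on $U\times U$ and $C^2$ near the diagonal. For every $\eta>0$ there is a regular statistic $\Psi$ such that*

$$|E_\theta\Psi(s,Y)-\psi(\theta,s)|\le\eta|\theta-s|^2,\qquad\theta,s\in\Theta .$$

Let $G_0$ be the statistic obtained for $\psi=g$ and $\eta=\kappa/(2H)$. For $\tau,\sigma>0$ and $s,t\in\Theta$, define

$$S(s,t;y)=s+\tau(t-s)-\sigma|s-t|\,G_0(s,y),$$

$$\rho_\theta(s,t)=|s-t|^2+|s-t|\big(|\theta-s|^2+|\theta-t|^2\big).$$

**Lemma 3.2.** *Under Conditions 1 and 2, there are $\tau,\sigma>0$ and $\gamma\in(0,1]$ such that $S$ takes values in $U$ and, for all $\theta,s,t\in\Theta$,*

$$E_\theta\frac{\ell(\theta,S(s,t;Y))+\ell(\theta,S(t,s;Y))}2\le\frac{\ell(\theta,s)+\ell(\theta,t)}2-\gamma\rho_\theta(s,t).$$

Toss an independent fair coin at each design point. For $h,h'\in\Theta^n$, let $h\star h'$ be the function whose $i$th value is $S(h_i,h_i';Y_i)$ or $S(h'_i,h_i;Y_i)$, according to the $i$th coin.

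Now that $\gamma$ is fixed, set $\eta=\gamma/40$. Let $G$ and $W$ be the statistics of Lemma 3.1, with this $\eta$, for $\psi=g$ and for $\psi=|\theta-s|^2$. Define

$$\Delta(h,h')=\sum_{i=1}^n\int_0^1\big\langle G(h_i'+u(h_i-h_i'),Y_i),\,h_i-h_i'\big\rangle\,du,$$

$$V(h,h')=\sum_{i=1}^n\Big\{|h_i-h_i'|^2+|h_i-h_i'|\big(W(h_i,Y_i)+W(h_i',Y_i)\big)\Big\}.$$

Let $(F_m)$ be a finite or countable collection of subsets of $\Theta^n$. Suppose that $F_m$ has dimension at most $D_m$ and carries a weight $\pi_m>0$, with $\sum_m\pi_m\le1$. We replace each $F_m$ by a countable dense subset, which does not change $\inf_{F_m}R$. On $F=\bigcup_mF_m$ define the penalty

$$p(h)=C_1\min\{D_m+\log(1/\pi_m):h\in F_m\}, \tag{3.1}$$

where the constant $C_1$ is specified in Section 6.2. The estimator is computed in three steps.

1. Choose $\hat h\in F$ that minimizes, to within 1,
$$\Gamma(h)=8p(h)+\sup_{h'\in F}\big\{\Delta(h,h')-8\eta V(h,h')-12p(h')\big\}.$$
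2. Choose $\tilde h\in F$ that maximizes, to within 1,
$$h'\mapsto\Delta(\hat h,h')+\gamma V(\hat h,h')-4p(h').$$
3. Return $\hat f=\hat h\star\tilde h$.

With a single class, the penalty is constant and can be dropped.

### 3.2. A general exact oracle inequality

The theorem also allows the random component to be misspecified.

**Theorem 3.1.** *Assume Conditions 1 and 2. There is a constant $C$, depending only on $(P_\theta)_{\theta\in\Theta}$ and $\ell$, with the following property. Let $Y_1,\dots,Y_n$ be independent with arbitrary distributions $Q_1,\dots,Q_n$. For every $f\in\Theta^n$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R(\hat f)\le\inf_m\Big\{\inf_{h\in F_m}R(h)+C\,\frac{D_m+\log(1/\pi_m)}n\Big\}+C\,\frac{\log(1/\delta)}n+\frac Cn\sum_{i=1}^n\mathrm{TV}^2(Q_i,P_{f_i}).$$

In the model of Section 2 the last term is zero. The estimator does not depend on $\delta$, so the bound can be integrated to give the same inequality in expectation.

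### 3.3. Model selection, convex and linear aggregation

Let $M\ge2$ and let $D\ge1$ be the dimension of the span of $\mathcal H$. Set

$$\psi_{n,M}(\Lambda)=\begin{cases}
\dfrac{D\wedge\log M}n,&\Lambda\text{ the canonical basis of }\mathbb R^M,\\[2mm]
\dfrac Dn\wedge\sqrt{\dfrac{\log(1+eM/\sqrt n)}n},&\Lambda\text{ the simplex},\\[2mm]
\dfrac{D\wedge k\log(eM/k)}n,&\Lambda\text{ the set of }k\text{-sparse vectors},\ 1\le k\le M,\\[2mm]
\dfrac Dn,&\Lambda=\mathbb R^M .
\end{cases}$$

**Corollary 3.1.** *Assume Conditions 1 and 2 and $Y_i\sim P_{f_i}$. There is one estimator $\hat f$ such that, with probability at least $1-\delta$, simultaneously for all the sets $\Lambda$ above,*

$$R(\hat f)\le\inf_{h\in F(\Lambda)}R(h)+C\Big(\psi_{n,M}(\Lambda)+\frac{\log(1/\delta)}n\Big).$$

For the Kullback–Leibler loss, Abramovich and Grinshtein (2016) obtained the sparse rate with a leading constant larger than one and raised the question of the constant one.

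### 3.4. Discussion

Theorem 3.1 has the form of the model selection theorems of Barron, Birgé and Massart (1999). Step 1 is a min–max comparison in the manner of Baraud, Birgé and Sart (2017) and Baraud (2021). Adding a second candidate to gain from convexity is the idea of the star algorithm of Audibert (2008). It was developed by Lecué and Mendelson (2009), Liang, Rakhlin and Sridharan (2015) and Mendelson (2019), and it accounts for the first term of $\rho_\theta$. Improving a prediction by moving it slightly toward the response goes back to Stein (1956). The new ingredient is the second term of $\rho_\theta$, which measures both the bias in Lemma 3.1 and the gain in Lemma 3.2.

If $\ell(\theta,\cdot)$ is convex, the coins can be replaced by the average of the two values of $S$, with the same proof. For a finite dictionary the estimator requires $O(nM^2)$ evaluations of fixed functions. We make no computational claim for infinite classes.

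The constant $C$ comes from an approximation argument and may be very large. The range $\Theta$ must also be bounded. In these two respects the results of Rigollet (2012) remain stronger for the Kullback–Leibler loss.

## 4. Optimality and limits of exact aggregation

In this section $d=1$. For a smooth loss, $g(\theta,s)$ then has the sign of $s-\theta$, so

$$\frac\kappa2(\theta-s)^2\le\ell(\theta,s)\le\frac K2(\theta-s)^2, \tag{4.1}$$

and clipping an estimator to $\Theta$ can only reduce its risk.

By (4.1), lower bounds for the squared loss in well-specified models carry over to all smooth losses. For Gaussian responses and $\Theta=[-1,1]$, the model selection and convex rates of Corollary 3.1 are therefore optimal by Theorem 4.1 of Rigollet (2012). So is the linear rate, as one sees from the indicators of $D$ blocks of design points.

The obstructions to exact aggregation already appear with a dictionary of two constant functions. Define

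$$\mathfrak R_n(A)=\sup_{s_+,s_-\in\Theta}\ \inf_{\hat f}\ \sup_{f\in\Theta^n}\Big\{\mathbb ER(\hat f)-A\min\big(R(s_+),R(s_-)\big)\Big\}.$$

**Theorem 4.1.** *Consider an exponential family with support $\mathcal Y$.*

*(i) If (1.2) holds, then Condition 1 holds, and Theorem 3.1 applies to every smooth loss.*

*(ii) If (1.2) fails, then for every $A\ge1$ there is a smooth loss $\ell(\theta,s)=\omega(\theta)(\theta-s)^2$ such that $\inf_n\mathfrak R_n(A)>0$.*

For binary responses we can identify the losses that survive. Recall that a Bregman divergence has the form $\varphi(\theta)-\varphi(s)-\varphi'(s)(\theta-s)$.

**Theorem 4.2.** *Let $P_\theta$ be Bernoulli with mean $\theta$ and let $\ell$ be smooth. If $\ell$ is a Bregman divergence on $\Theta\times\Theta$, then the conclusion of Theorem 3.1 holds. Otherwise $\liminf_n\mathfrak R_n(1)>0$.*

Next we show that both the dependence of $\hat f_i$ on $Y_i$ and the deterministic design are needed. Let $\mathfrak R_n^{\rm const}$ be $\mathfrak R_n(1)$ with the infimum restricted to estimators whose output is a constant function. These include all linear aggregates of $s_+$ and $s_-$, for any link. Let $\mathfrak R_n^{\rm rand}$ be the analogue of $\mathfrak R_n(1)$ for independent uniform design points on $[0,1]$, with risk $\int_0^1\ell(f(x),h(x))\,dx$, measurable $f:[0,1]\to\Theta$ and arbitrary estimators.

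**Theorem 4.3.** *Let $P_\theta$ be $N(\theta,1)$ or Poisson with mean $\theta$, and let $\ell$ be smooth. Suppose that, for some interior point $c$ of $\Theta$, the function $g(\cdot,c)$ on $\Theta$ is not the restriction of an entire function. Then for every $\alpha>0$,*

$$\limsup_n n^\alpha\,\mathfrak R_n^{\rm const}=\limsup_n n^\alpha\,\mathfrak R_n^{\rm rand}=\infty .$$

Finally, the order of smoothness in Condition 2 cannot be lowered.

**Theorem 4.4.** *Let $P_\theta=N(\theta,1)$, $\Theta=[-1,1]$ and $\ell(\theta,s)=(\theta-s)^2+|\theta-s|^q$. If $q>3$, then $\mathfrak R_n(1)\le C/n$. If $2<q<3$, then $n^\alpha\mathfrak R_n(1)\to\infty$ for every $\alpha>0$.*

## 5. Examples

### 5.1. Examples of families and losses

The Normal, Gamma and inverse Gaussian families satisfy (1.2) because their supports contain an interval. The Poisson and negative binomial families satisfy it because the harmonic series diverges. The binomial families do not.

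Condition 1 also holds in every location model $Y=\theta+\xi$ on $\mathbb R^d$ in which the law of $\xi$ is known. No moments or density are needed. Indeed, the characteristic function of $\xi$ does not vanish near the origin, so $e^{\mathrm i\langle t,\theta\rangle}$ has a bounded unbiased estimator for small $t$. The function $\prod_j\{(e^{\mathrm iu\theta_j}-1)/(\mathrm iu)\}^{k_j}$ is a combination of such exponentials. As $u\to0$, its real part tends to the monomial $\prod_j\theta_j^{k_j}$ in $C^2(\Theta)$.

The following losses are smooth in every exponential family, provided the closure of $U$ lies in the interior of the natural parameter space.

| Loss $\ell(\theta,s)$ | Gradient $g(\theta,s)$ |
|---|---|
| $\mathrm{KL}(P_\theta\Vert P_s)$ | $b'(s)-b'(\theta)$ |
| $\mathrm{KL}(P_s\Vert P_\theta)$ | $b''(s)(s-\theta)$ |
| Squared Hellinger distance | $\frac12(1-\ell)\{b'(s)-b'(\frac{\theta+s}2)\}$ |
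| $(\psi(\theta)-\psi(s))^2$, with $\psi\in C^3$ and $\psi'>0$ on $\bar U$ | $2\psi'(s)(\psi(s)-\psi(\theta))$ |
| Huber loss | $s-\theta$ clipped to $[-1,1]$ |

### 5.2. Poisson regression under the Hellinger loss

In the mean parametrization, the squared Hellinger distance is $1-\exp\{-(\sqrt\theta-\sqrt s)^2/2\}$. Suppose that all means lie in a fixed compact subinterval of $(0,\infty)$. Theorem 3.1 gives, with probability at least $1-\delta$,

$$R(\hat f)\le\min_{j\le M}R(h^{(j)})+C\,\frac{\log(M/\delta)}n .$$

Here $g(\theta,c)$ is an entire function of $\sqrt\theta$ that vanishes at $\sqrt c$ but not at $-\sqrt c$. It is therefore not entire in $\theta$, and Theorem 4.3 applies. It applies as well to the reverse Kullback–Leibler divergence and to the squared error on the logarithmic scale.

### 5.3. Unknown distributions with replicates

A fixed number of replicates removes the need to know the family.

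**Corollary 5.1.** *Let $\Theta\subset[0,1]$ and let $\ell$ be smooth. There is an integer $N$, depending only on $\ell$ and $\Theta$, with the following property. If at each $x_i$ we observe $N$ independent responses in $[0,1]$ with mean $f_i$ and otherwise unknown distributions, then the inequality of Theorem 3.1 can be achieved without its last term.*

Indeed, randomized rounding turns the responses into Bernoulli variables. For an infinite Bernoulli sequence, the product of the first $k$ terms is an unbiased estimator of $\theta^k$, so Condition 1 holds. The statistics $G_0$, $G$ and $W$ built in the proof of Lemma 3.1 involve only finitely many of these products.

## 6. Proof of the main results

### 6.1. Results for a single observation

**Proof of Lemma 3.1.** It suffices to treat scalar $\psi$. Choose $r>0$ such that $\psi$ is $C^2$ near the set $\{(\theta,s)\in\Theta^2:|\theta-s|\le2r\}$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to 1 for $|\theta-s|\le r$ and supported in $|\theta-s|<2r$. Let $q$ be a polynomial with $|q-\psi|\le\eta r^2/2$ on $\Theta^2$. Then $\chi\psi+(1-\chi)q$ is $C^2$ near $\Theta^2$ and differs from $\psi$ by at most $\eta|\theta-s|^2/2$. We may thus assume that $\psi$ is $C^2$ near $\Theta^2$.

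By Condition 1, fix a bounded $\mathbb R^d$-valued $T$ such that $u(\theta)=E_\theta T(Y)$ is $C^2$ and its Jacobian $u'$ is within $1/2$ of the identity in operator norm.

Let $\eta'>0$. Approximate $\psi$ by a polynomial in $C^2(\Theta^2)$ and apply Condition 1 to each monomial in $\theta$. This gives a finite sum $\Psi_0(s,y)=\sum_kq_k(s)T_k(y)$, with polynomials $q_k$ and bounded $T_k$, such that

$$e(\theta,s)=\psi(\theta,s)-E_\theta\Psi_0(s,Y)$$

has $C^2$ norm at most $\eta'$. Define the regular statistic

$$\Psi(s,y)=\Psi_0(s,y)+e(s,s)+\partial_\theta e(s,s)\,u'(s)^{-1}\big(T(y)-u(s)\big).$$

Then

$$\psi(\theta,s)-E_\theta\Psi(s,Y)=e(\theta,s)-e(s,s)-\partial_\theta e(s,s)\,u'(s)^{-1}\big(u(\theta)-u(s)\big).$$

As a function of $\theta$, this vanishes at $s$ together with its gradient. Its Hessian is bounded by $C\eta'$, where $C$ depends only on $u$ and $d$. Taylor's formula gives the result for small $\eta'$. ∎

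**Proof of Lemma 3.2.** Put $r=|s-t|$ and $v=|\theta-s|^2+|\theta-t|^2$, so that $\rho_\theta(s,t)=r^2+rv$. The bias of $G_0$ is at most $\kappa|\theta-s|/2\le|g(\theta,s)|/2$. Hence

$$\langle g(\theta,s),E_\theta G_0(s,Y)\rangle\ge\tfrac12|g(\theta,s)|^2\ge\tfrac{\kappa^2}2|\theta-s|^2. \tag{6.1}$$

The function $\ell(\theta,\cdot)$ has a minimum at $\theta$, and by Condition 2 its Hessian there is at least $\kappa I$. By compactness, there is $v_0>0$ such that, for every $\theta\in\Theta$, it is $\kappa/2$-strongly convex within distance $\sqrt{v_0}$ of $\theta$. With $K_1=(K+\kappa)H/v_0$, we obtain

$$\langle g(\theta,s)-g(\theta,t),s-t\rangle\ge\tfrac\kappa2r^2-K_1rv. \tag{6.2}$$

For $v\le v_0$ this is strong convexity. For $v>v_0$ the right side is at most $-Kr^2$, and (6.2) follows from the Lipschitz property.

Let $B=\sup|G_0|$ and $\sigma=2(K_1+\kappa)\tau/\kappa^2$. Choose $\tau\le1$ so small that

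$$\sigma HB<\operatorname{dist}(\Theta,U^c)\qquad\text{and}\qquad K(\tau+\sigma B)^2\le\kappa\tau/4 .$$

Then $S=S(s,t;y)$ belongs to $U$, and

$$\ell(\theta,S)\le\ell(\theta,s)+\langle g(\theta,s),S-s\rangle+\tfrac K2(\tau+\sigma B)^2r^2 .$$

Add the same inequality with $s$ and $t$ exchanged and take expectations. By (6.1) and (6.2), the sum of the two expected losses exceeds $\ell(\theta,s)+\ell(\theta,t)$ by at most

$$-\tau\Big(\frac\kappa2r^2-K_1rv\Big)-\frac{\sigma\kappa^2}2rv+\frac{\kappa\tau}4r^2=-\frac{\kappa\tau}4r^2-\kappa\tau rv .$$

Take $\gamma=1\wedge(\kappa\tau/8)$. ∎

### 6.2. Proof of Theorem 3.1

We use Talagrand's comparison inequality [Vershynin (2018), Theorems 8.5.5 and 8.6.1]. Let $(X_t)$ be a centered process on a bounded countable set $\mathcal T\subset\mathbb R^N$, with $\|X_t-X_{t'}\|_{\psi_2}\le|t-t'|$. Then, with probability at least $1-2e^{-z}$,

$$\sup_{t,t'\in\mathcal T}|X_t-X_{t'}|\le c\big(w(\mathcal T)+\sqrt z\operatorname{diam}\mathcal T\big), \tag{6.3}$$

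where $c$ is a numerical constant.

**Lemma 6.1.** *Let $Z_1,\dots,Z_n$ be independent. Let $\phi_i(s,t;z)$ be $K_0$-Lipschitz in $(s,t)\in\Theta^2$ and zero when $s=t$. Put*

$$X(h,h')=\sum_i\big\{\phi_i(h_i,h_i';Z_i)-\mathbb E\phi_i(h_i,h_i';Z_i)\big\}.$$

*For every $\eta>0$ there is $C_1=C_1(K_0,\eta)$ such that the following holds, with $p$ as in (3.1). For each fixed $h^*\in\Theta^n$ and $x>0$, with probability at least $1-e^{-x}$, all $h,h'\in F$ satisfy*

$$|X(h,h')|\le\eta\big(|h-h^*|^2+|h'-h^*|^2\big)+p(h)+p(h')+C_1x .$$

**Proof.** By Hoeffding's inequality, the increments of $X$ have $\psi_2$ norm at most $cK_0$ times the Euclidean distance. Also $X(h^*,h^*)=0$. For an integer $j\ge1$ and indices $m,m'$, let

$$\mathcal T=\{(h,h')\in F_m\times F_{m'}:|h-h^*|^2+|h'-h^*|^2\le j\}.$$

This set has diameter at most $2\sqrt j$. If it is nonempty, (2.1) gives

$$w(\mathcal T)\le2\sqrt j\big(\sqrt{D_m}+\sqrt{D_{m'}}\big)+D_m+D_{m'} .$$

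Apply (6.3) on $\mathcal T$, and Hoeffding's inequality at one of its points. With probability at least $1-4e^{-z}$,

$$\sup_{\mathcal T}|X|\le c'K_0\Big(\sqrt{j(D_m+D_{m'}+z)}+D_m+D_{m'}\Big).$$

Take $z=x+\log(8j^2)+\log\frac1{\pi_m\pi_{m'}}$. The failure probabilities then sum to at most $e^{-x}$ over $j,m,m'$. Since $D_m\ge1$ and $\sqrt{j\log(8j^2)}=o(j)$, the right side is at most

$$\eta(j-1)+C_1\Big(D_m+D_{m'}+\log\frac1{\pi_m\pi_{m'}}+x\Big)$$

for a suitable $C_1$. Given $h,h'$, choose $m,m'$ attaining the minima in (3.1) and $j=1+\lfloor|h-h^*|^2+|h'-h^*|^2\rfloor$. ∎

**Proof of Theorem 3.1.** Write $L=nR$ and

$$\rho(h,h')=\sum_i\rho_{f_i}(h_i,h_i')\ge|h-h'|^2 .$$

Let $h^*\in F$ minimize $L+10p$ to within 1. Consider the three processes

$$\Delta(h,h'),\qquad V(h,h'),\qquad\Xi(h,h')=L(h\star h')-\tfrac12\big(L(h)+L(h')\big).$$

Each is a sum of terms $\phi_i(h_i,h_i';Z_i)$ as in Lemma 6.1, where $Z_i$ consists of $Y_i$ and the $i$th coin. The Lipschitz constant $K_0$ depends only on the family and the loss. We take $C_1=C_1(K_0,\eta)$ in (3.1).

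*Errors of the three processes.* If $Y_i\sim P_{f_i}$, then Lemmas 3.1 and 3.2 and the convexity of $|f_i-\cdot|^2$ give

$$|\mathbb E\Delta(h,h')-L(h)+L(h')|\le\eta\rho,\qquad|\mathbb EV(h,h')-\rho|\le\eta\rho,\qquad\mathbb E\,\Xi(h,h')\le-\gamma\rho,$$

where $\rho=\rho(h,h')$. Put $\mathsf v=\sum_i\mathrm{TV}^2(Q_i,P_{f_i})$. Since $|\phi_i|\le K_0|h_i-h'_i|$, replacing $P_{f_i}$ by $Q_i$ changes each expectation by at most

$$2K_0\sum_i|h_i-h'_i|\,\mathrm{TV}(Q_i,P_{f_i})\le\eta\rho+K_0^2\mathsf v/\eta .$$

Apply Lemma 6.1 to each process with $x=\log(3/\delta)$, and note that

$$|h-h^*|^2+|h'-h^*|^2\le2\rho+3\big(|h-h^*|^2\wedge|h'-h^*|^2\big).$$

Let $\xi=C_1x+K_0^2\mathsf v/\eta$. With probability at least $1-\delta$, for all $h,h'\in F$, each of the quantities

$$|\Delta(h,h')-L(h)+L(h')|,\qquad|V(h,h')-\rho|,\qquad\Xi(h,h')+\gamma\rho$$

is at most

$$e(h,h')=4\eta\Big\{\rho(h,h')+\big(|h-h^*|^2\wedge|h'-h^*|^2\big)\Big\}+p(h)+p(h')+\xi .$$

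We work on this event. With $\rho_0=\rho(\hat h,h^*)$ and $\rho_1=\rho(\hat h,\tilde h)$, we have

$$e(\hat h,h^*)=4\eta\rho_0+p(\hat h)+p(h^*)+\xi,$$

$$e(\hat h,\tilde h)\le4\eta(\rho_0+\rho_1)+p(\hat h)+p(\tilde h)+\xi .$$

*Step 1.* Since $8\eta\le1$, every $h'\in F$ satisfies

$$\begin{aligned}\Delta(h^*,h')-8\eta V(h^*,h')&\le L(h^*)-L(h')-8\eta\rho(h^*,h')+2e(h^*,h')\\&\le12p(h')-8p(h^*)+2\xi+1,\end{aligned}$$

where the second line uses the choice of $h^*$. Thus $\Gamma(\hat h)\le\Gamma(h^*)+1\le2\xi+2$. Taking $h'=h^*$ in the definition of $\Gamma(\hat h)$ gives

$$\Gamma(\hat h)\ge8p(\hat h)+L(\hat h)-L(h^*)-8\eta\rho_0-2e(\hat h,h^*)-12p(h^*).$$

Therefore

$$L(\hat h)-L(h^*)\le16\eta\rho_0-6p(\hat h)+14p(h^*)+4\xi+2. \tag{6.4}$$

*Step 2.* Compare $\tilde h$ with $h^*$ in the second criterion. Since $\gamma\le1$,

$$\begin{aligned}L(\tilde h)-L(h^*)&\le\gamma(\rho_1-\rho_0)+2e(\hat h,\tilde h)+2e(\hat h,h^*)-4p(\tilde h)+4p(h^*)+1\\&\le(\gamma+8\eta)\rho_1-(\gamma-16\eta)\rho_0+4p(\hat h)-2p(\tilde h)+6p(h^*)+4\xi+1.\end{aligned} \tag{6.5}$$

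*Step 3.* The bound on $\Xi(\hat h,\tilde h)$ gives

$$2L(\hat f)-L(\hat h)-L(\tilde h)\le-(2\gamma-8\eta)\rho_1+8\eta\rho_0+2p(\hat h)+2p(\tilde h)+2\xi. \tag{6.6}$$

Add (6.4), (6.5) and (6.6). The terms $p(\hat h)$ and $p(\tilde h)$ cancel. The coefficient of $\rho_0$ is $40\eta-\gamma=0$, and that of $\rho_1$ is $16\eta-\gamma<0$. Hence

$$L(\hat f)\le L(h^*)+10p(h^*)+5\xi+\tfrac32\le\inf_{h\in F}\{L(h)+10p(h)\}+5\xi+\tfrac52 .$$

Divide by $n$. The additive constants are absorbed because $D_m\ge1$. ∎

### 6.3. Proof of Corollary 3.1

Give weight $1/4$ to each of $\mathcal H$, its convex hull and $F(\mathbb R^M)$. For each support of size $k\ge1$, give weight $2^{-k-2}\binom Mk^{-1}$ to the linear combinations with that support. Since $F(\mathbb R^M)$ contains all the other classes, the remainder $D/n$ is always available.

Only the second term in the convex rate needs proof. Put $\beta=\log(1+eM/\sqrt n)$. If $M\le\sqrt n$, then $D/n\le\sqrt{\beta/n}$. If $\beta>n$, the bound is trivial because $\ell$ is bounded. In the remaining case $1\le\beta\le n$, and we use Maurey's sampling argument, as in Bellec (2019).

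Let $k=\lceil\sqrt{n/\beta}\,\rceil$ and let $\mathcal N$ be the set of averages of $k$ elements of $\mathcal H$, with repetitions allowed. Then

$$\log|\mathcal N|\le k\log\big(e(1+M/k)\big)\le6\sqrt{n\beta}.$$

Let $B$ be a subset of the convex hull with diameter $r$, and fix $u\in B$. Each $h\in B$ is the mean of a random $v\in\mathcal N$ with $\mathbb E|v-u|^2\le r^2+nH^2/k$. Thus, for $t>0$,

$$\langle Z,h-u\rangle\le\max_{v\in\mathcal N}\Big\{\langle Z,v-u\rangle-\frac t2|v-u|^2\Big\}+\frac t2\Big(r^2+\frac{nH^2}k\Big).$$

The maximum has expectation at most $t^{-1}\log|\mathcal N|$. Optimizing over $t$ gives

$$w(B)\le\sqrt{2\log|\mathcal N|\,(r^2+nH^2/k)} .$$

So the convex hull has dimension at most $(12+H^2)\sqrt{n\beta}$, and Theorem 3.1 applies. ∎

### 6.4. Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1(i).** We follow the classical proof of the Müntz–Szász theorem. Let $\mathcal L$ be a continuous linear functional on $C^2(\Theta)$ that annihilates the functions in Condition 1. The function

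$$\Phi(z)=\mathcal L\big(\theta\mapsto e^{z\theta-b(\theta)}\big)$$

is entire, and $|\Phi(z)|\le C(1+|z|)^2e^{a|\operatorname{Re}z|}$ with $a=\max_\Theta|\theta|$. Taking for $T$ the indicator of a bounded set $B$ gives $\int_B\Phi\,d\mu=0$. Hence $\Phi$ vanishes on $\mathcal Y$.

If $\mathcal Y$ has a finite accumulation point, then $\Phi\equiv0$. Otherwise we may assume by symmetry that $\sum_{y\in\mathcal Y,\,y>1}1/y=\infty$. The function $\Phi(z)e^{-az}/(1+z)^2$ is bounded on the right half-plane, and its zeros violate the Blaschke condition $\sum\operatorname{Re}z/(1+|z|^2)<\infty$. Again $\Phi\equiv0$.

Differentiating at $0$ shows that $\mathcal L$ annihilates every $\theta^ke^{-b(\theta)}$. These functions span a dense subspace, so $\mathcal L=0$. The Hahn–Banach theorem gives Condition 1. ∎

**Proof of Theorem 4.1(ii).** We first construct a continuous real function $\phi\not\equiv0$ on $\mathbb R$, supported in $\Theta$, such that

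$$\int e^{y\theta}\phi(\theta)\,d\theta=0\qquad\text{for all }y\in\mathcal Y. \tag{6.7}$$

The construction is of the type used by Luxemburg and Korevaar (1971). Property (6.7) is invariant under translation, so take $\Theta=[-2r,2r]$. Choose a finite set $\mathcal Y_0\subset\mathcal Y$ that contains $\mathcal Y\cap[-1,1]$ and satisfies $\sum_{y\in\mathcal Y\setminus\mathcal Y_0}2/|y|\le r$.

Let $\phi_0$ be obtained by applying $\prod_{y\in\mathcal Y_0}(y+\partial)$ to a smooth bump supported in $[-r,r]$. For $y\in\mathcal Y\setminus\mathcal Y_0$, let $\lambda_y$ be the signed measure obtained by applying $1+y^{-1}\partial$ to the uniform distribution on $[-2/|y|,2/|y|]$. Its Laplace transform is

$$\hat\lambda_y(z)=\Big(1-\frac zy\Big)\frac{\sinh(2z/y)}{2z/y}.$$

It vanishes at $y$. It has modulus at most 1 on the imaginary axis, because $(1+x^2)\sin^2(2x)\le4x^2$ for real $x$. The product of these transforms converges locally uniformly and equals 1 at the origin.

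Convolve $\phi_0$ successively with the measures $\lambda_y$. The results are supported in $\Theta$. By Fourier inversion and dominated convergence, they converge uniformly to a function $\phi$ with Laplace transform $\hat\phi_0\prod_y\hat\lambda_y\not\equiv0$. This proves (6.7).

Let $\nu_\pm$ be the probability measures with densities proportional to $\phi_\pm e^b$, where $\phi_\pm$ are the positive and negative parts of $\phi$. Integrating (6.7) against $\mu$ shows that the two normalizing constants agree. Therefore $\int P_\theta\,d\nu_+=\int P_\theta\,d\nu_-$.

Choose $s_\pm$ with $\pm\phi(s_\pm)>0$. For small $t>0$, let $\omega=t^3+\chi_++\chi_-$. Here $\chi_\pm$ is a smooth function with values in $[0,1]$, equal to 1 within distance $t$ of $s_\pm$ and to 0 beyond distance $2t$.

Draw a fair sign $J$, and then draw the $f_i$ independently from $\nu_J$. Since $\nu_\pm$ vanishes near $s_\mp$, we have $\mathbb ER(s_J)\le Ct^3$.

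Since the two mixtures coincide, $(f_i,Y_i)$ is independent of the other responses. Fix $y_0\in\mathcal Y$, which is an atom because $\mathcal Y$ is discrete. Every estimator satisfies

$$\mathbb ER(\hat f)\ge\inf_s\frac12\int\omega(\theta)(\theta-s)^2P_\theta(\{y_0\})\,d(\nu_++\nu_-)(\theta)\ge ct,$$

because every $s$ is at distance at least $|s_+-s_-|/2$ from one of $s_\pm$. The constants do not depend on $t$ or $n$. Hence $\mathfrak R_n(A)\ge ct-ACt^3$, which is positive for small $t$. ∎

**Proof of Theorem 4.2.** For a Bregman divergence, $g(\theta,s)=\varphi''(s)(s-\theta)$, and $\varphi''(s)=\partial_sg(\theta,s)|_{\theta=s}$ is $C^1$. The regular statistic $G_0=G=\varphi''(s)(s-y)$ is exactly unbiased, so the proof of Lemma 3.2 applies. The proof of Theorem 3.1 then applies with $W=0$ and with $\rho(h,h')$ replaced by $|h-h'|^2$.

Conversely, suppose that $\liminf_n\mathfrak R_n(1)\le0$. Let $c$ be an interior point of $\Theta$ and let $\nu$ be a distribution on $\Theta$ with mean $c$. We claim that $\int g(\theta,c)\,d\nu(\theta)=0$. If not, there is $c'\in\Theta$ with

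$$\beta=\int\{\ell(\theta,c)-\ell(\theta,c')\}\,d\nu(\theta)>0 .$$

Along a subsequence, take estimators for the dictionary $\{c,c'\}$ with remainders $0<\varepsilon_n\to0$. When $f\equiv c$, (4.1) gives $\mathbb E\,n^{-1}\sum_i(\hat f_i-c)^2\le2\varepsilon_n/\kappa$. When the $f_i$ are drawn independently from $\nu$, the responses have the same law, so this bound still holds. Since $\ell$ is Lipschitz in its second argument, we then have

$$\mathbb ER(\hat f)\ge\mathbb ER(c)-C\sqrt{\varepsilon_n}=\mathbb ER(c')+\beta-C\sqrt{\varepsilon_n},$$

a contradiction.

The rest is the argument that characterizes losses minimized at the mean [Banerjee, Guo and Wang (2005)]. Applied to two-point distributions, the claim shows that $g(\theta,c)/(c-\theta)$ does not depend on $\theta$. Call this value $\varphi''(c)$. Then $\ell(\theta,s)=\int_\theta^s\varphi''(c)(c-\theta)\,dc$, which is a Bregman divergence. ∎

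### 6.5. Proofs of Theorems 4.3 and 4.4

We use the moment matching method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Let $\psi$ be continuous on $\Theta$, and let $E_k(\psi)$ be its uniform distance to the polynomials of degree at most $k$. Three standard facts are needed.

(a) By duality, there are probability measures $\mu_\pm$ on $\Theta$ with the same first $k$ moments and $\int\psi\,d(\mu_+-\mu_-)=2E_k(\psi)$.

(b) By Bernstein's theorem, $E_k(\psi)^{1/k}\to0$ if and only if $\psi$ is the restriction of an entire function [Lorentz (1966)].

(c) If two distributions on $\Theta\cap[-a,a]$ have the same first $k$ moments, then their Gaussian or Poisson mixtures satisfy

$$\mathrm{TV}\le\sum_{j>k}\frac{(2a)^j}{\sqrt{j!}}. \tag{6.8}$$

For the Gaussian case of (c), expand $dP_\theta/dP_0=\sum_j\theta^j\mathrm{He}_j/j!$ in Hermite polynomials and use $E_0|\mathrm{He}_j|\le\sqrt{j!}$. For the Poisson case, expand $e^{-\theta}\theta^y/y!$ in powers of $\theta$. The absolute values of the coefficients of $\theta^j$ sum over $y$ to $2^j/j!$.

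Given priors $\nu_\pm$, we write $L_\pm(s)=\int\ell(\theta,s)\,d\nu_\pm(\theta)$. As before, $J$ is a fair sign and the $f_i$ are drawn independently from $\nu_J$.

**Proof of Theorem 4.3.** Write $E_k=E_k(g(\cdot,c))$, which tends to 0. By (b), there is $\varrho>0$ such that $E_k\ge\varrho^k$ for infinitely many $k$. Take such a $k$, large, and take $\mu_\pm$ from (a). Put

$$\nu_\pm=(1-\varepsilon)\delta_c+\varepsilon\mu_\pm,\qquad\varepsilon=c_0E_k,$$

where $c_0$ is a small constant. Let $\bar s$ minimize $L_++L_-$ on $\Theta$. Comparing $\bar s$ with $c$ and using (4.1) gives $|\bar s-c|\le C\varepsilon$. So $\bar s$ is an interior point and $L_+'(\bar s)=-L_-'(\bar s)$. For small $c_0$,

$$L_+'(\bar s)-L_-'(\bar s)\ge\varepsilon\big(2E_k-2K|\bar s-c|\big)\ge\varepsilon E_k .$$

The points $s_\pm=\bar s\mp\varepsilon E_k/(2K)$ lie in $\Theta$ and satisfy $L_\pm(s_\pm)\le L_\pm(\bar s)-(\varepsilon E_k)^2/(8K)$. Consequently,

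$$\frac12\sum_\pm\{L_\pm(s)-L_\pm(s_\pm)\}\ge c_1\varrho^{4k}\qquad\text{for all }s\in\Theta. \tag{6.9}$$

Take $n=\lceil k^{k/4}\rceil$. By (6.8), the laws of the data given $J=+$ and $J=-$ are within total variation $C^kk^{-k/4}$. Writing $R-L_J$ as its value at $c$ plus the integral of its derivative, and bounding variances, gives

$$\mathbb E\sup_{s\in\Theta}|R(s)-L_J(s)|\le Cn^{-1/2}.$$

Both errors are $o(\varrho^{4k})$. By (6.9), every constant estimator $\hat s$, clipped to $\Theta$, satisfies

$$\mathbb E\{R(\hat s)-R(s_J)\}\ge c_1\varrho^{4k}/2=n^{-o(1)} .$$

For random design, let $f$ be constant on each of $N$ equal cells, with values drawn independently from $\nu_J$. The design points fall in distinct cells with probability at least $1-n^2/N$, so the total variation bound increases by at most $n^2/N$. The visited cells have measure at most $n/N$. Given $J$ and the data, the values of $f$ on the other cells still have law $\nu_J$. The expected risk is therefore at least $\mathbb E\int_0^1L_J(\hat f(x))\,dx-Cn/N$. Apply (6.9) at each $x$ and let $N\to\infty$. ∎

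**Proof of Theorem 4.4.** For $q>3$ the loss is smooth and Theorem 3.1 applies.

Let $2<q<3$ and fix $k\ge1$. The gradient $g$ is still $K$-Lipschitz for some $K$. Put $\psi(x)=\operatorname{sign}(x)|x|^{q-1}$ and take $\mu_\pm$ from (a). Let the law of $\zeta$ be the average of $\mu_+$ and the reflection of $\mu_-$. Then the odd moments of $\zeta$ up to order $k$ vanish, and $\mathbb E\psi(\zeta)=E_k(\psi)>0$.

Let $t=n^{-1/k}$ and let $\nu_\pm$ be the law of $\pm t\zeta$. Since $g(\theta,0)=-2\theta-q\psi(\theta)$, we have

$$L_\pm'(0)=\mp\beta,\qquad\beta=qE_k(\psi)\,t^{q-1}.$$

For large $n$, the points $s_\pm=\pm\beta/K$ lie in $\Theta$, and

$$\mathbb ER(s_J)\le\mathbb ER(0)-\beta^2/(2K). \tag{6.10}$$

By convexity, $\ell(\theta,s)\ge\ell(\theta,0)+g(\theta,0)s+s^2$. Write $g(f_i,0)=-J\beta+\epsilon_i$, so that $\mathbb E[\epsilon_i\mid J]=0$ and $|\epsilon_i|\le Ct$. With $Y=(Y_1,\dots,Y_n)$, every estimator satisfies

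$$\begin{aligned}\mathbb E\{\ell(f_i,0)-\ell(f_i,\hat f_i)\}&\le\tfrac14\,\mathbb E\big(\mathbb E[g(f_i,0)\mid Y]\big)^2\\&\le\tfrac12\beta^2\,\mathbb E\big(\mathbb E[J\mid Y]\big)^2+\tfrac12\,\mathbb E\big(\mathbb E[\epsilon_i\mid Y_i,J]\big)^2 .\end{aligned}$$

The first expectation on the last line is at most the total variation distance between the two laws of $Y$. By (6.8), it is $O(nt^{k+1})=O(t)$. By Pinsker's inequality, the second is at most $2(Ct)^2I(f_i;Y_i\mid J)$, and this mutual information is at most $t^2/2$. Hence

$$\mathbb ER(\hat f)\ge\mathbb ER(0)-O(\beta^2t+t^4).$$

Because $q<3$, we have $t^4=o(\beta^2)$. Together with (6.10), this gives, for large $n$,

$$\mathfrak R_n(1)\ge\frac{\beta^2}{4K}=c_k\,n^{-(2q-2)/k}.$$

Since $k$ is arbitrary, the theorem follows. ∎
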